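# EQUAL COLUMNS EXPLAIN WHY LOCAL SUBSTITUTIONS DO NOT COMPOSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A response can tolerate the merger of any two inputs and yet have no small accurate description by block counts. The diffuse relational separation of Anonymous (2027) establishes this for a clipped inner product on $r$ pairs of bits. Its original proof computes a projection for every partition, bounds the resulting sum over pairs of blocks, and then corrects for clipping. We replace these steps with a rank argument. The mixed Fourier coefficients of the clipped response form a multiple of the identity matrix, while those of a predictor using $p$ block counts form a matrix with at most $p$ distinct columns. This proves the separation with its stated constants for every $r$, using only the inequalities of Bessel and Hoeffding. It also raises the state lower bound from about $2^{0.7408r}$ to $3^{0.7496r}$, where the constant $0.7496$ cannot be increased beyond $0.75$.

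## 1 INTRODUCTION

Grouping inputs into blocks and recording one count per block is a natural way to forget their identities. One might expect this to work well whenever any two inputs are almost interchangeable. The main theorem of *Local Substitutions Do Not Compose* (Anonymous, 2027, Theorem C) shows otherwise. It gives a bounded response on $r$ objects for which every singleton substitution has mean squared effect $O(1/r)$, although block counts need exponentially many states to reach error $1/256$. Forgetting only the names of whole objects loses nothing and leaves $O(r^3)$ states.

The difficult part is a lower bound that holds for all partitions, since blocks may have any sizes and may cut across objects in any pattern. We avoid describing these patterns. Each object has two signs $x_i,y_i$, and we attach to a function $w$ the $r\times r$ matrix with entries $\mathbb E[w\,x_iy_j]$. If $w$ cannot distinguish $y_j$ from $y_\ell$, two columns of this matrix coincide. A predictor with few blocks therefore has a matrix of low rank. The matrix of the response is a multiple of the identity, which is far from every such matrix.

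The contributions are as follows.

- We prove the full separation from two short propositions, one identifying the matrix of the response and one comparing ranks.
- We treat the clipped response directly, which replaces the additive loss $e^{-4}/2$ in the original bound with a factor of at least $1-2e^{-8}$.
- We place the minimum number of block states between $3^{0.7496r}$ and $(r/2+1)\,3^{\lceil 3r/4\rceil}$.

## 2 RELATED WORK

The response family, the quotient framework, and the separation are due to Anonymous (2027), whose proof is the only earlier one we know. That proof first derives the exact projection of the unclipped score in terms of the block sizes and the numbers of matching edges within and between blocks. It bounds the two kinds of terms separately and redistributes them among the blocks. It then integrates a tail bound to estimate the clipping error and transfers the conclusion by the triangle inequality. Our proof has no projection formula, edge counts, redistribution, or tail integral. Both proofs use the orthonormality of monomials and the inequality of Hoeffding (1963). The assertions about singleton substitutions and coordinated renaming already had short direct proofs, which we follow in Appendix A.

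The ingredients of our argument have precedents. The distance from a matrix to those of smaller rank is classical (Eckart & Young, 1936), and we prove the one case needed. The closest methodological precedent is Zweig & Bruna (2022), who obtain width lower bounds for DeepSets by comparing a low rank matrix of quadratic coefficients with a multiple of the identity. Their rank constraint comes from the width of an analytic network, whereas ours comes from repeated columns. Our evaluation of the diagonal replaces a random sign with a uniform variable. This is an instance of the zero bias transformation of Goldstein & Reinert (1997, Lemma 2.1), and we verify it directly. Blais et al. (2015) study distance from partial symmetry and give a Fourier expression for symmetric influence. What we add is the observation that the rank method applies to arbitrary block quotients once attention is restricted to the monomials $x_iy_j$.

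## 3 BLOCK QUOTIENTS AND MIXED COEFFICIENTS

### 3.1 THE RESPONSE AND ITS QUOTIENTS

Fix $r\ge1$. Object $i\in[r]$ consists of a fact slot $f_i$ and a rule slot $r_i$, and $N$ is the set of all $2r$ slots. Encode a coalition $S\subseteq N$ by the signs $z_u=2\cdot\mathbf 1\{u\in S\}-1$, and write $x_i=z_{f_i}$ and $y_i=z_{r_i}$. Coalitions are uniform, so these signs are independent and unbiased. The response is

$$v=\frac12+\frac{\psi(Q)}8,\qquad Q=\frac1{\sqrt r}\sum_{i=1}^r x_iy_i,\qquad \psi(t)=\max(-4,\min(4,t)). \tag{1}$$

The singleton discrepancy of two distinct slots $u,u'$ is

$$q_{uu'}=\mathbb E_C\big[v(C\cup\{u\})-v(C\cup\{u'\})\big]^2,$$

where $C$ is a uniform subset of $N\setminus\{u,u'\}$.

Given a partition $\Pi$ of $N$, a *block predictor* is any real function of the counts $(|S\cap B|)_{B\in\Pi}$. The quotient error and the number of states are

$$E(\Pi)=\min_{F\text{ a block predictor}}\mathbb E(v-F)^2,\qquad K(\Pi)=\prod_{B\in\Pi}(|B|+1). \tag{2}$$

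Coordinated renaming is the action of $G_{\rm bind}=\mathrm{Sym}(r)$ by $f_i\mapsto f_{\sigma(i)}$ and $r_i\mapsto r_{\sigma(i)}$. Its state count $K(G_{\rm bind})$ is the number of orbits of coalitions. Its error $E_{G_{\rm bind}}$ is the minimum of $\mathbb E(v-F)^2$ over functions $F$ that are constant on these orbits.

### 3.2 THE MIXED COEFFICIENT MATRIX

For a real function $w$ of the signs, define the $r\times r$ matrix

$$A(w)_{ij}=\mathbb E[w\,x_iy_j].$$

The $r^2$ monomials $x_iy_j$ are orthonormal, so Bessel's inequality gives, for every $F$,

$$\mathbb E(v-F)^2\ \ge\ \|A(v)-A(F)\|_{\rm Fr}^2. \tag{3}$$

Here $\|M\|_{\rm Fr}^2=\sum_{i,j}M_{ij}^2$, which also equals $\sum_j|Me_j|^2$ for any orthonormal basis $(e_j)$ of $\mathbb R^r$.

We use Hoeffding's inequality (1963, Theorem 2) in the following form. If $\xi_1,\dots,\xi_r$ are independent, have mean zero, and take values in $[-1,1]$, then for $t>0$,

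$$\mathbb P\big(|\xi_1+\dots+\xi_r|>t\sqrt r\big)\le2e^{-t^2/2}. \tag{4}$$

## 4 A RANK COMPARISON GIVES THE SEPARATION

We examine the two matrices in (3) in turn and then deduce the theorem.

### 4.1 THE RESPONSE HAS A SCALAR MATRIX

**Proposition 1** (Mixed coefficients of the response)**.** *There is a number $\alpha=\alpha(r)$ such that*

$$\boxed{A(v)=\frac{\alpha}{8\sqrt r}\,I_r,\qquad 1-2e^{-8}\le\alpha\le1.} \tag{5}$$

*Proof.* For $i\ne j$, negating both $x_i$ and $y_i$ preserves $v$ and negates $x_iy_j$. Hence $A(v)_{ij}=0$.

For the diagonal, put $h=1/\sqrt r$ and $W=h\sum_{j\ne i}x_jy_j$, and let $U$ be an independent uniform variable on $[-1,1]$. The product $x_iy_i$ is an unbiased sign independent of $W$, so

$$8A(v)_{ii}=\tfrac12\,\mathbb E\big[\psi(W+h)-\psi(W-h)\big]=h\,\mathbb P(|W+hU|\le4).$$

The second equality holds because $\psi(W+h)-\psi(W-h)$ is the length of $[W-h,W+h]\cap[-4,4]$. Call the last probability $\alpha$. It does not depend on $i$. Applying (4) with $t=4$ to $U$ and the $r-1$ products $x_jy_j$, $j\ne i$, gives $\alpha\ge1-2e^{-8}$. ∎

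### 4.2 BLOCK PREDICTORS HAVE EQUAL COLUMNS

**Proposition 2** (Error forced by equal columns)**.** *If exactly $k$ blocks of $\Pi$ contain a rule slot, then*

$$\boxed{E(\Pi)\ \ge\ \frac{\alpha^2}{64}\Big(1-\frac kr\Big).} \tag{6}$$

*Proof.* Let $F$ be a block predictor. If $r_j$ and $r_\ell$ share a block, exchanging $y_j$ with $y_\ell$ preserves $F$, every $x_i$, and the uniform distribution. Columns $j$ and $\ell$ of $A(F)$ are therefore equal. Thus $A(F)$ has rank at most $k$, and its kernel contains $r-k$ orthonormal vectors. By (5), the matrix $A(v)-A(F)$ multiplies each of these vectors by $\alpha/(8\sqrt r)$. Now (3) gives $\mathbb E(v-F)^2\ge(r-k)\,\alpha^2/(64r)$. ∎

### 4.3 THE SEPARATION AT FIXED ERROR

Write $t_+=\max(t,0)$ and $\varepsilon_0=1/256$.

**Theorem 1 (Diffuse relational separation; Anonymous, 2027, Theorem C).** *The following hold for every $r\ge1$.*

1. *We have $q_{f_ir_i}=0$ for all $i$, and $q_{uu'}\le1/(8r)$ whenever $u$ and $u'$ lie in different objects.*

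2. *If $\Pi$ has $p$ blocks, then*
$$\boxed{E(\Pi)\ \ge\ \frac1{64}\left[\sqrt{\Big(1-\frac pr\Big)_+}-\frac{e^{-4}}2\right]_+^2.} \tag{7}$$

3. *If also $E(\Pi)\le\varepsilon_0$, then*
$$\boxed{\frac pr\ge c_0,\qquad K(\Pi)\ge2^{c_0r},}\qquad c_0=1-\Big(\frac12+\frac{e^{-4}}2\Big)^2\approx0.7408. \tag{8}$$

4. *The response is invariant under coordinated renaming, with $E_{G_{\rm bind}}=0$ and $K(G_{\rm bind})=\binom{r+3}3$.*

*Proof.* Put $t=(1-p/r)_+\in[0,1]$. In Proposition 2 we have $k\le\min(p,r)$, so

$$8\sqrt{E(\Pi)}\ \ge\ (1-2e^{-8})\sqrt t\ \ge\ \sqrt t-2e^{-8}\ \ge\ \sqrt t-\frac{e^{-4}}2.$$

Taking positive parts and squaring proves part 2. If $E(\Pi)\le\varepsilon_0$, the left side is at most $1/2$, so $1-p/r\le t\le1-c_0$. Every factor of $K(\Pi)$ is at least two, and hence $K(\Pi)\ge2^p\ge2^{c_0r}$. This proves part 3. Parts 1 and 4 are checked from the definitions in Appendix A. ∎

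**Each merge is safe in isolation.** A partition that merges only $u$ and $u'$ has error $q_{uu'}/8\le1/(64r)$, as Appendix A also verifies. For $r\ge4$, every such merge meets the tolerance $\varepsilon_0$, while part 3 shows that any partition meeting it has exponentially many states.

### 4.4 ROWS AND COLUMNS NEARLY DETERMINE THE EXPONENT

Theorem 1 used only the columns of $A(F)$. Using the rows as well gives a stronger conclusion.

**Corollary 1** (Nearly sharp state count)**.** *Let $c_1=1-\frac14(1-2e^{-8})^{-2}>0.7496$. For every $r\ge1$,*

$$\boxed{3^{c_1r}\ \le\ \min_{\Pi:\,E(\Pi)\le\varepsilon_0}K(\Pi)\ \le\ \Big(\frac r2+1\Big)\,3^{\lceil3r/4\rceil}.} \tag{9}$$

An accurate partition needs almost $3r/4$ blocks that contain rules and almost $3r/4$ that contain facts. The cheapest way to supply one of each is a single block of two slots, which has three states. Conversely, retaining three quarters of the objects achieves the tolerance. Appendix B proves both bounds.

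## 5 DISCUSSION AND CONCLUSION

The failure of composition reflects the spectrum of one matrix. The response spreads its mixed coefficients evenly over $r$ orthogonal directions, each carrying about $1/(64r)$ in squared error. Losing one direction is harmless when $r$ is large, but a predictor with $p$ blocks can retain at most $p$ of them. Coordinated renaming escapes this restriction because it permutes rows and columns together, and such permutations fix the identity matrix.

Our scope is the separation theorem. We do not recover the exact projection formula that Anonymous (2027) uses as an intermediate step. The spectral certificates, finite query guarantees, and results on reuse in that paper are separate statements, which we neither use nor reprove.

### AI USE STATEMENT

The argument and the text were produced by an AI system. The proofs have not been checked by a proof assistant.

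### REPRODUCIBILITY STATEMENT

Section 4 and Appendices A and B contain complete proofs. No claim relies on an experiment or on computer enumeration.

## A SINGLETON SUBSTITUTIONS AND OBJECT RENAMING

This appendix proves parts 1 and 4 of Theorem 1, following Anonymous (2027, Appendix B.3), and computes the error of an isolated merge.

### A.1 SINGLETON DISCREPANCIES

At $C\cup\{u\}$ the pair $(z_u,z_{u'})$ equals $(1,-1)$, and at $C\cup\{u'\}$ it equals $(-1,1)$. If the two slots form one object, their product is $-1$ in both cases, so $q_{uu'}=0$.

Otherwise let $s$ and $s'$ be the signs of their respective partners, which are independent and unbiased under $C$. The two values of $Q$ differ by $2(s-s')/\sqrt r$. Since $\psi$ is 1-Lipschitz,

$$q_{uu'}\le\frac1{64}\cdot\frac4r\,\mathbb E(s-s')^2=\frac1{8r}.$$

### A.2 ORBITS OF COORDINATED RENAMING

Renaming permutes the summands of $Q$. Thus $v$ is constant on orbits, and $E_{G_{\rm bind}}=0$. Two coalitions share an orbit exactly when each of the four possible values of $(x_i,y_i)$ occurs equally often in both. The orbits therefore correspond to quadruples of nonnegative integers with sum $r$, of which there are $\binom{r+3}3$. This completes the proof of Theorem 1. ∎

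### A.3 AN ISOLATED MERGE

Suppose that $\{u,u'\}$ is the only block with more than one slot. The counts determine $S$ unless exactly one of $u,u'$ belongs to $S$, an event of probability $1/2$. On that event they determine the uniform context $C$ and leave two equally likely coalitions. The best prediction is the average of their two responses, with squared error $\frac14[v(C\cup\{u\})-v(C\cup\{u'\})]^2$. The quotient error is therefore $q_{uu'}/8$.

## B PROOF OF THE NEARLY SHARP STATE COUNT

This appendix proves Corollary 1, which is not needed for Theorem 1.

### B.1 LOWER BOUND

Suppose $E(\Pi)\le\varepsilon_0$. Let $k$ blocks contain a rule slot and let $k'$ blocks contain a fact slot. Proposition 2 gives $k/r\ge1-1/(4\alpha^2)\ge c_1$. The response is symmetric in $x$ and $y$, so also $k'/r\ge c_1$.

A block containing both kinds of slot contributes a factor of at least $3$ to $K(\Pi)$. A block containing only one kind contributes at least $2>\sqrt3$. Hence

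$$K(\Pi)\ge3^{(k+k')/2}\ge3^{c_1r}.$$

### B.2 UPPER BOUND

Put $m=\lceil3r/4\rceil$. Take the blocks $\{f_i,r_i\}$ for $i\le m$, and place any remaining slots in one further block. This partition has $(2(r-m)+1)\,3^m\le(r/2+1)\,3^m$ states.

For $i\le m$, the product $x_iy_i$ equals $-1$ exactly when the count of its block is one. The counts therefore determine $Q'=r^{-1/2}\sum_{i\le m}x_iy_i$, so $F=\frac12+\psi(Q')/8$ is a block predictor. Since $\psi$ is 1-Lipschitz,

$$\mathbb E(v-F)^2\le\frac{\mathbb E(Q-Q')^2}{64}=\frac{r-m}{64r}\le\frac1{256}.$$

This proves the upper bound in (9). ∎
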